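# ZoFeat: Optimal Graph Feature Quantization via Zonotope Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Loading node features dominates the cost of training Graph Neural Networks (GNNs) on large graphs. BiFeat showed that about one bit per entry is often enough, and attributed this to rounding errors cancelling during aggregation. However, it is not known how small the aggregated error can be made, or what is lost because each node must be decoded on its own. We answer both questions for worst-case bounded features.

For every graph and every seminorm of rank $r$ measuring the error, entry-by-entry decoding costs only $O(r)$ bits more than the best unrestricted code. For a band of graph frequencies with largest leverage $\omega$, one sign bit per entry and a fixed scale per node leave error $e^{-c/\omega}$. A codebook of $K$ numbers shared by all nodes leaves error $(CK\omega)^{K-1}$, which is doubly exponential in the bit width. Both bounds are optimal up to the constants. After $L$ rounds of mean aggregation on large connected regular graphs, the optimal worst-case errors are $\exp(-\Theta(L^{1/3}))$ and $L^{-(K-1)/2+o(1)}$, against $L^{-1/4}$ for independent rounding. The key step is an analogue for zonotopes of the Kadison–Singer partition theorem.

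## 1 Introduction

The features of a large graph do not fit in GPU memory, so training repeatedly fetches them from the host. BiFeat [1] reduces this traffic with two formats. Its scalar quantizer (SQ) usually keeps one sign bit per entry. Its vector quantizer (VQ) replaces a block of entries by an index into a shared codebook.

The analysis in [1] assumes independent rounding errors, and derives from the graph and the depth a factor that guides the choice of compression ratio. This describes one way of rounding. It does not identify the best accuracy that a graph permits at a given bit budget.

Our starting observation is that only the decoder has to be local. The encoder runs once and sees the whole graph, so some nodes can correct the errors of others. We show that the nodes split into many groups, each of which can imitate the entire graph after aggregation. The groups then act as successive digits of the aggregated signal. We call the resulting method ZoFeat.

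Our contributions are as follows:

- We prove that mixed-precision scalar quantization nearly matches every other code, on every graph and for every error seminorm (Theorem 1).
- We determine the optimal accuracy of one bit per entry and of a shared codebook (Theorems 2 and 3). The bounds lose no factor depending on the number of nodes.
- We prove the partition theorem behind these results (Theorem 4), and derive sharp laws for the effect of depth (Theorem 5).

## 2 Background and Motivation

### 2.1 Feature Codes and Aggregated Error

We scale all features to $[-1,1]$. The data are a vector $x\in[-1,1]^N$, which may be one feature column or the whole feature matrix. Error is measured by a seminorm $\|\cdot\|$, whose *rank* is the codimension of its kernel.

A *$B$-bit code* is an arbitrary encoder into $\{0,1\}^B$ with an arbitrary decoder returning $\hat x\in\mathbb R^N$. Its error is $\sup_x\|x-\hat x\|$. Let $H(\epsilon)$ be the fewest bits of a code with error at most $\epsilon$.

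A code is *scalar* if entry $i$ owns $b_i\ge0$ bits, and $\hat x_i$ is read from a table indexed by these bits alone. The widths and tables do not depend on $x$.

For a simple undirected graph on $n$ nodes, let $P$ be mean aggregation with self-loops. Suppose that a GNN sees its features $X$ only through $PX$, and that its loss is $\Lambda$-Lipschitz in $PX$ for all admissible weights. Its later layers may be nonlinear. Error $\epsilon$ in the seminorm $E\mapsto\|PE\|$ then changes the loss by at most $\Lambda\epsilon$ for all weights simultaneously. Hence a minimizer for $\hat X$ is $2\Lambda\epsilon$-optimal for $X$. Models that first propagate $L$ times correspond to $\|P^LE\|$.

We write $|\cdot|_{\rm rms}$ for the root mean square of the entries of a vector or matrix. The letters $c,C$ denote positive absolute constants.

### 2.2 Motivation

Three facts shape the problem.

- Rounding each entry by a fixed rule need not cancel at all. A constant column has a constant error, which $P^L$ preserves.
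- Independent unbiased rounding cancels slowly. On a long cycle, errors of variance $4^{-b}$ leave root mean square error $2^{-b}\sqrt{(P^{2L})_{vv}}\asymp2^{-b}L^{-1/4}$.
- Storing graph Fourier coefficients is accurate, but a node can then no longer be decoded from its own bits.

The goal is to obtain the accuracy of the third approach with the decoder of the first.

### 2.3 Related Work

On the line, one-bit quantization of bandlimited signals is superpolynomially accurate [2], and in fact exponentially accurate [3]. Chou and Güntürk [4] obtain exponential accuracy for Gaussian frames with a specially chosen dual frame. Our geometric scales follow the idea of beta expansions that they use.

On graphs, the closest works are Krahmer et al. [5] and Maly and Veselovska [6]. They use a common alphabet at all nodes, and to our knowledge the resulting guarantees improve only polynomially with the oversampling ratio. Li et al. [7] design sampling and quantization jointly.

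For Gaussian data and quadratic error, scalar quantization with unequal steps and entropy coding is within 0.255 bit per entry of optimal at high rate [8]; see also [9]. Theorem 1 has a worse constant. It holds for worst-case data, fixed widths, every seminorm and every rate, and its overhead scales with the rank.

Theorem 4 is the $\ell_1$ counterpart of the frame partition theorem of Marcus, Spielman and Srivastava [10]. With a logarithmic loss it follows from Talagrand's method [11]. Our proof joins two recent ideas. Reis and Rothvoss [12] build linear-size $\ell_1$ sparsifiers by averaging dilations and erosions of a body by segments. Lemma 6 is the balancing lemma of Karingula and Lovett [14], who simplified the proof of the Komlós conjecture by Guo, Fang and Lu [13]. These three preprints are cited from memory, so we prove everything needed from them.

## 3 Graph-Aware Feature Quantization

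Let $\Pi\neq0$ be an orthogonal projection on $\mathbb R^n$, for example onto the frequencies that survive aggregation. Let $\omega\le 1$ satisfy $\Pi_{vv}\le\omega$ for every node $v$. For a spectral projection of rank $r$ on a vertex-transitive graph, one can take $\omega=r/n$.

Put $a_v=\Pi e_v$. A set $S$ of nodes generates the *zonotope*
$$Z_S=\Big\{\sum_{v\in S}t_va_v:\ |t_v|\le1\Big\}.$$
Let $Z$ be the zonotope of all nodes, and let $\|\cdot\|_Z$ be the norm with unit ball $Z$. Then $\|\Pi x\|_Z\le1$ for every feature column $x$, and $|y|_{\rm rms}\le\|y\|_Z$ on the range of $\Pi$.

A partition of the nodes into groups $S_1,\dots,S_m$ is *balanced* if, for every $i$,
$$\frac{6}{7m}Z\subseteq Z_{S_i}\subseteq\frac{8}{7m}Z,\qquad\Big\|\sum_{v\in S_i}a_v-\frac1m\sum_va_v\Big\|_Z\le\frac1{7m}.\tag{1}$$

Both formats repeat one **rounding step**. Its inputs are a residual $y$, a group $S_i$ and a unit $u>0$. Its scale is $s=7mu/4$.

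1. Let $y'$ be the nonnegative multiple of $y$ with $\|y'\|_Z=\min\{\|y\|_Z,3u\}$.
2. Write $y'=s\sum_{v\in S_i}t_va_v$ with $|t_v|\le2$. This is possible by (1).
3. Let $\sigma_v\in\{\pm1\}$ be the sign of $t_v$, and set $y_{\rm new}=y-s\sum_{v\in S_i}\sigma_va_v$.

Since $|t_v-\sigma_v|\le1$ and $sZ_{S_i}\subseteq2uZ$, we have
$$\|y_{\rm new}\|_Z\le\max\{\|y\|_Z-u,\ 2u\}.\tag{2}$$

### 3.1 ZoFeat-SQ

Start from $y=\Pi x$. For $i=1,\dots,m$, apply the rounding step to $S_i$ with unit $u_i=\frac13(2/3)^{i-1}$. Each node stores its sign, and decodes it by multiplying by the scale of its group.

The mixed-precision variant keeps a single group and gives its members uniform grids with unequal steps. It is constructed in Appendix A.4.

### 3.2 ZoFeat-VQ

Consider a block of $w$ columns and a codebook of length $K>w$. Put
$$J=\Big\lfloor\frac{K-1}w\Big\rfloor,\quad g=\Big\lfloor\frac m{wJ}\Big\rfloor,\quad R_j=\Big(\frac4g\Big)^{j-1},\quad u_j=\frac{2R_j}g,\quad s_j=\frac{7mu_j}4 .$$
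The codebook consists of $z_0=-\frac gm\big(\sum_{j\le J}s_j\big)\mathbf 1$ and the vectors $z_0+2s_je_k$, for $j\le J$ and $k\le w$.

Choose disjoint classes $V_{k,j}$, each a union of $g$ groups. For column $k$, with values $x$, start from $y=\Pi x$. For $j=1,\dots,J$, subtract the offset $s_j\Pi(\mathbf 1_{V_{k,j}}-\frac gm\mathbf 1)$ from $y$, and then round the groups of $V_{k,j}$ in turn with unit $u_j$.

A node of $V_{k,j}$ with sign $+1$ stores $z_0+2s_je_k$. Every other node stores $z_0$. With this choice, the final residual is exactly $\Pi(x-\hat x)$.

### 3.3 System Integration

The partition depends only on $\Pi$ and is reused for every column. Given the partition, encoding is a sequence of linear programs. Decoding is one multiplication or one table lookup, and the network is unchanged.

## 4 Theoretical Analysis

**Theorem 1 (Mixed precision).** *Let $\|\cdot\|$ be any seminorm on $\mathbb R^N$ of rank at most $r$, where $1\le r\le N$, and let $\epsilon>0$.*

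*(a) Some scalar code has error at most $\epsilon$ and uses at most*
$$H(\epsilon)+\min\{Cr,\ 4.1N\}$$
*bits. Its tables are uniform grids inside $[-2N/r,2N/r]$.*

*(b) If $\max\{1,H(\epsilon)\}\le B\le r$, some scalar code with at most $CB$ bits has error at most $2\epsilon r/B$.*

*Remark.* Part (a) says that no vector quantizer or global compressor can save more than a constant number of bits per dimension of the aggregated signal. This includes error measured at the worst node. Part (b) covers still lower rates, and its factor $r/B$ is unavoidable (Appendix A.4).

**Theorem 2 (One bit per entry).** *For every power of two $m\le c/\omega$, ZoFeat-SQ has scales at most $m$ and satisfies*
$$|\Pi(x-\hat x)|_{\rm rms}\le(2/3)^m\qquad\text{for all }x\in[-1,1]^n.$$
*Conversely, if $\Pi$ has rank $r$, every $n$-bit code has error at least $\frac13\sqrt{r/n}\,2^{-n/r}$.*

*Remark.* Whenever $\omega=O(r/n)$, the exponent is optimal up to a constant among all codes.

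**Theorem 3 (Shared codebook).** *Let $K>w\ge1$. There is a codebook of at most $K$ vectors in $[-CK,CK]^w$, depending only on $K,w,\omega$, such that every $X\in[-1,1]^{n\times w}$ has a row-wise encoding with*
$$|\Pi(X-\hat X)|_{\rm rms}\le(CK\omega)^{\lfloor(K-1)/w\rfloor}.$$
*Conversely, let $1/\omega\ge\max\{3,K\}$ be an integer. Some projection with diagonal entries $\omega$ forces worst-case error at least $\frac1{10}(K\omega/44)^{(K-1)/w}$, even if the codebook is fitted to $X$.*

*Remark.* The two hyperparameters of BiFeat-VQ thus enter the exponent through their ratio, length over width. The case $K=2$, $w=1$ shows that the node scales in Theorem 2 cannot be dropped.

**Theorem 4 (Zonotope partition).** *A balanced partition into $m$ groups exists for every power of two $m\le c/\omega$. If $m\le c/(\omega\ln2n)$, a uniformly random assignment of nodes to groups is balanced with probability at least $1-1/n$.*

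*Remark.* The second statement gives randomized polynomial-time constructions for Theorems 2 and 3, with $\omega\ln2n$ in place of $\omega$.

Appendix A contains all proofs.

## 5 Evaluation

We evaluate the formats analytically; no experiments were run. The quantity of interest is the error left after $L$ aggregations, $\|P^L(x-\hat x)\|_G$. Here $\|\cdot\|_G$ is the root mean square with nodes weighted by their degrees, self-loops included.

**Theorem 5 (Depth).** *Let $L\ge2$ and let the graph be connected.*

*(a) If $n\ge L^{1/4}$, a scalar code with at most one bit per entry on average has error at most $Ce^{-cL^{1/4}}$.*

*(b) If the graph is regular and $n\ge L^{1/3}$, exactly one bit per entry gives error at most $Ce^{-cL^{1/3}}$.*

*(c) If the graph is regular and $n\ge\sqrt L$, a shared codebook of length $K$ and width $w<K$ gives error $O_K\big((\ln L/L)^{\lfloor(K-1)/w\rfloor/2}\big)$.*

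*In (a) and (b), there are arbitrarily large graphs of the stated kind on which every $n$-bit code has error at least $e^{-CL^{1/4}}$ and $e^{-CL^{1/3}}$, respectively. In (c), there are arbitrarily large such graphs on which every shared codebook has error $\Omega_K(L^{-(K-1)/(2w)})$.*

Table 1: Worst-case error over large connected regular graphs, for fixed $b$.

| Format | Bits per entry | Error |
|---|---|---|
| Sign of each entry | 1 | $\Theta(1)$ |
| Independent unbiased rounding | $b$ | $\Omega(L^{-1/4})$ |
| Best shared scalar codebook | $b$ | $L^{-(2^b-1)/2+o(1)}$ |
| ZoFeat-SQ | 1 | $\exp(-\Theta(L^{1/3}))$ |
| Best unrestricted code | 1 | $\exp(-\Theta(L^{1/3}))$ |

## 6 Conclusion

Decoding each node separately is compatible with nearly optimal feature compression, and errors chosen jointly cancel far faster than independent ones.

The results have limits. The constants are large, and the partition without logarithmic loss is not constructed efficiently. Theorem 5 concerns linear propagation over full neighborhoods. Nonlinear networks are covered through their first aggregation, so we claim no cancellation when an activation precedes it, as in the model analyzed in [1]. The best accuracy of a single global scale on bounded-degree graphs is not settled here.

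## Appendix A: Proofs of Theorems 1–5

Section A.1 fixes notation. Section A.2 partitions any zonotope lying in a body that carries a slowly varying density. Section A.3 constructs such a density and proves Theorem 4. Sections A.4 and A.5 prove Theorems 1–3, and Section A.6 treats graph structure and depth.

### A.1 Definitions

For a convex body $D$, let $h_D(y)=\max_{z\in D}\langle z,y\rangle$. Thus $h_{Z_S}(y)=\sum_{v\in S}|\langle a_v,y\rangle|$. Densities are Borel functions defined at every point, and $D$ *carries* a density that vanishes outside $D$.

A probability density $f$ is *$\eta$-smooth* for vectors $(a_v)$ if
$$\|f(\cdot+ta_v)-f\|_1\le\eta|t|\qquad\text{for all }v,t.$$
If $D$ carries such a density, then $\delta D$ carries an $(\eta/\delta)$-smooth one.

For a nonnegative function $g$, define
$$T_a^sg(z)=\begin{cases}\max\{g(z+sa),g(z-sa)\},&s\ge0,\\ \min\{g(z+sa),g(z-sa)\},&s<0.\end{cases}$$
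These maps commute with translations and with multiplication by nonnegative numbers. Sorting a pair of numbers preserves its sum and does not increase $\ell_1$ distances. Therefore
$$T_a^sg+T_a^{-s}g=g(\cdot+sa)+g(\cdot-sa),\tag{3}$$
$$\|T_a^sg-T_a^sg'\|_1+\|T_a^{-s}g-T_a^{-s}g'\|_1\le2\|g-g'\|_1.\tag{4}$$

A ball of rms radius $\rho$ in $\mathbb R^k$ has volume at most $(\rho\sqrt{2\pi e})^k$. So if $Q$ such balls cover a set of volume at least $2^k$, then
$$\rho\ge Q^{-1/k}/2.1.\tag{5}$$

### A.2 Partitioning a Zonotope

In this section the vectors $a_v$ are arbitrary.

**Lemma 6** ([14]). *Let $p$ be a probability density with bounded support and mean $\mu$. Suppose that $\|p(\cdot+6u_i)-p\|_1\le2/3$ for $i\le k$. Then $\mu+\sum_i\sigma_iu_i\in\operatorname{conv}\{p>0\}$ for some signs $\sigma_i$.*

*Proof.* We use induction on $k$, allowing densities on $\mathbb R^l\times\{0,1\}^j$ with shifts in the first factor. For $k=0$, the mean lies in the convex hull of any set of full measure.

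For the step, put $u=u_k$ and define $p'(z,0)=\frac12T_u^3p(z)$ and $p'(z,1)=\frac12T_u^{-3}p(z)$. By (3), $p'$ is a probability density with mean $(\mu,\beta)$, where
$$\beta=\tfrac12-\tfrac14\|p(\cdot+6u)-p\|_1\ge\tfrac13.$$
By (4), it satisfies the hypothesis for the vectors $(u_i,0)$ with $i<k$. So for some signs, $(\mu+\sum_{i<k}\sigma_iu_i,\beta)$ is a convex combination of points $(z,b)$ with $p'(z,b)>0$. The points with $b=1$ have total weight $\beta$.

Move each $z$ with $b=0$ to one of $z\pm3u$ at which $p>0$. This moves the average by $\alpha u$, where $|\alpha|\le3(1-\beta)\le2$. For $b=1$, the whole segment between $z\pm3u$ lies in $\operatorname{conv}\{p>0\}$. These points can therefore move the average by any further $\tau u$ with $|\tau|\le1$. Choose $\tau$ so that $\alpha+\tau\in\{\pm1\}$. ∎

**Lemma 7.** *Let $D\supseteq Z$ be a symmetric convex body carrying an $\eta$-smooth density. There are signs such that, for all $y$,*
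$$\Big|\sum_v\sigma_v|\langle a_v,y\rangle|\Big|\le C_1\sqrt\eta\,h_D(y),\qquad\Big|\sum_v\sigma_v\langle a_v,y\rangle\Big|\le C_1\sqrt\eta\,h_D(y),$$
*where $C_1=3500$.*

*Proof.* Put $\delta=\sqrt\eta$. We may assume $\delta\le1/90$, since otherwise any signs work. Let $f$ be a $\delta$-smooth density on $\delta D$. Let $\varphi$ be the uniform density on $[-R,R]$, with $R=72$. For $s\in\mathbb R^n$ define
$$f_s=T_{a_n}^{s_n}\cdots T_{a_1}^{s_1}f,\qquad p(s)=\|f_s\|_1\prod_v\varphi(s_v).$$
By (3) and (4), averaging over one coordinate $s_v\sim\varphi$ preserves total mass and does not increase $L^1$ distances. In particular, $p$ is a probability density. We bound its support, its shifts and its mean.

*Support.* Applying $T_a^s$ increases $\sup\{\langle z,y\rangle:g(z)>0\}$ by at most $s|\langle a,y\rangle|$, for either sign of $s$. So every $z$ with $f_s(z)>0$ satisfies
$$\langle z,y\rangle\le\delta h_D(y)+\sum_vs_v|\langle a_v,y\rangle|.$$
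The right side is even in $y$, so it is nonnegative if such a $z$ exists. Hence $p$ vanishes outside the convex set
$$\mathcal C=\Big\{s:\ \sum_vs_v|\langle a_v,y\rangle|\ge-\delta h_D(y)\ \text{ for all }y\Big\}.$$

*Shifts.* Fix $v$. Let $g$ be the result of the first $v-1$ operations, and let $\mathbb E$ average their parameters over $\varphi$. Then $\mathbb E\|g\|_1=1$ and $\mathbb E\|g(\cdot+ta_v)-g\|_1\le\delta|t|$. It follows that
$$\mathbb E\|T_{a_v}^{s+t}g-T_{a_v}^sg\|_1\le2\delta|t|.\tag{6}$$
Indeed, if $s$ and $s+t$ have the same sign, compare the two arguments of the maximum or minimum. Otherwise pass through $T_{a_v}^0g=g$.

The later operations do not increase average $L^1$ distances. Using (6), $\|T^s_{a_v}g\|_1\le2\|g\|_1$ and $\|\varphi(\cdot+t)-\varphi\|_1\le|t|/R$, we get
$$\|p(\cdot+te_v)-p\|_1\le\int\mathbb E\big\|\varphi(s+t)T_{a_v}^{s+t}g-\varphi(s)T_{a_v}^sg\big\|_1\,ds\le2\delta|t|+\frac{2|t|}R .$$

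*Mean.* The mean of $p$ has coordinates $\mu_v=\int s\,\varphi(s)\,(\mathbb E\|T_{a_v}^sg\|_1-1)\,ds$. By (6), $|\mu_v|\le2\delta R^2/3=3456\,\delta$.

Now apply Lemma 6 to the product density $p\otimes p\otimes f$ and the vectors $(e_v,-e_v,a_v)$. The required shifts have $L^1$ size at most $30\delta+24/R\le2/3$. We obtain signs with
$$\mu+\sigma\in\mathcal C,\qquad\mu-\sigma\in\mathcal C,\qquad\sum_v\sigma_va_v\in2\delta D.$$
The first two inclusions bound the first sum in the lemma by $\delta h_D+3456\,\delta h_Z\le C_1\delta h_D$. The third bounds the second sum. ∎

**Lemma 8.** *Let $D$ be as in Lemma 7 and put $c_0=(28C_1)^{-2}$. For every power of two $m\le c_0/\eta$, there is a partition into $m$ groups such that each group $S$ satisfies*
$$\Big|m\sum_{v\in S}\psi(\langle a_v,y\rangle)-\sum_v\psi(\langle a_v,y\rangle)\Big|\le\frac17h_D(y)$$
*for all $y$, both for $\psi(t)=|t|$ and for $\psi(t)=t$.*

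*Proof.* We halve repeatedly. Suppose that the inequality holds for $2^j$ groups, with a constant $\gamma_j\le1$ in place of $1/7$. Initially $\gamma_0=0$.

The zonotope of each group lies in $2^{1-j}D$, which carries a $2^{j-1}\eta$-smooth density. Split the group according to the signs given by Lemma 7 for this body. Then $\gamma_{j+1}\le\gamma_j+C_1\sqrt{2^{j+1}\eta}$. These increments sum to at most $4C_1\sqrt{m\eta}\le1/7$. ∎

### A.3 Proof of Theorem 4

Identify the range of $\Pi$ with $\mathbb R^r$. Then $\sum_va_va_v^\top=I$ and $\|a_v\|_2^2\le\omega$.

**Lemma 9.** *$Z$ carries a $7\omega$-smooth density.*

*Proof.* For a positive definite matrix $M$ and a convex body $D$, let
$$\lambda_M(D)=\inf\Big\{\int\nabla g^\top M\nabla g:\ g\in H^1(\mathbb R^r),\ \|g\|_2=1,\ g=0\text{ off }D\Big\}.$$
This quantity decreases as $D$ grows, and is homogeneous of degree $-2$. Brascamp and Lieb [15] proved that the first Dirichlet eigenvalue is convex under Minkowski combinations of convex bodies. After a linear change of variables, this reads
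$$\lambda_M((1-\theta)D+\theta D')\le(1-\theta)\lambda_M(D)+\theta\lambda_M(D').\tag{7}$$

First let $S$ be a set for which $G_S=\sum_{v\in S}a_va_v^\top$ is invertible. Put $F(t)=\prod_{v\in S}\cos(\pi t_v/2)$ on $[-1,1]^S$, and $F=0$ elsewhere. Then $\|F\|_2=1$ and $\|\partial_\tau F\|_2=\frac\pi2\|\tau\|_2$. Let $g^2$, with $g\ge0$, be the density of $\sum t_va_v$ when $t$ has density $F^2$.

A shift of this sum by $u$ is produced by shifting $t$ by $\tau$, where $\tau_v=\langle a_v,G_S^{-1}u\rangle$. Hellinger distance does not increase under maps, so
$$\|g(\cdot+u)-g\|_2^2\le\|F(\cdot+\tau)-F\|_2^2\le\tfrac{\pi^2}4u^\top G_S^{-1}u.$$
Thus $g\in H^1$ and $\lambda_M(Z_S)\le\frac{\pi^2}4\operatorname{tr}(MG_S^{-1})$.

Next we choose $S$ by volume sampling, as in [16]. Let $\nu_0$ include each node independently with probability $\omega$. The determinant of $G_S+uu^\top$ is affine in each membership indicator, so its $\nu_0$-mean is $\omega^r(1+\|u\|_2^2/\omega)$. Hence $\nu(S)=\omega^{-r}\det(G_S)\nu_0(S)$ is a probability distribution, and
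$$\mathbb E_\nu G_S^{-1}\preceq I/\omega,\qquad\nu(v\in S)=\omega+(1-\omega)\|a_v\|_2^2\le2\omega.$$
The second bound gives $\sum_S\nu(S)Z_S\subseteq2\omega Z$. By (7),
$$\lambda_M(Z)=4\omega^2\lambda_M(2\omega Z)\le\pi^2\omega\operatorname{tr}M.\tag{8}$$

Finally, consider the matrices $\Gamma(g)=\int\nabla g\nabla g^\top$ for functions $g$ admissible in $\lambda_M(Z)$. Some convex combination satisfies $\sum_i\theta_i\Gamma(g_i)\prec10\omega I$. Otherwise, separation gives a nonzero $M\succeq0$ with $\operatorname{tr}(M\Gamma(g))\ge10\omega\operatorname{tr}M$ for all $g$. This contradicts (8) for $M+\xi I$ with small $\xi>0$.

The density $f=\sum_i\theta_ig_i^2$ satisfies
$$\|f(\cdot+u)-f\|_1\le2\sum_i\theta_i\|g_i(\cdot+u)-g_i\|_2\le2\sqrt{10\omega}\,\|u\|_2.$$
Take $u=ta_v$. ∎

*Proof of Theorem 4.* Lemmas 8 and 9, with $D=Z$, give (1) for every power of two $m\le c_0/(7\omega)$.

For a random group $S$ and either choice of $\psi$, let
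$$\Delta=\sup_{h_Z(y)\le1}\Big|\sum_v\big(\mathbf 1_{v\in S}-\tfrac1m\big)\psi(\langle a_v,y\rangle)\Big|.$$
Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] bound the $L^p$ norm of $\Delta$ by four times that of $\|z\|_Z$. Here $z=\sum_{v\in S}\pm a_v$ has independent uniform signs.

Since $z=\sum_u\langle a_u,z\rangle a_u$, we have $\|z\|_Z\le\max_u|\langle a_u,z\rangle|$. Each $\langle a_u,z\rangle$ is a sum of independent centered terms bounded by $\omega$, with total variance at most $\omega/m$. For $p=2\ln2n$, Bernstein's inequality gives
$$\|\Delta\|_{L^p}\le C\big(\sqrt{p\omega/m}+p\omega\big)\le\frac1{7em}$$
when $m\le c/(\omega\ln2n)$. So $\Pr(\Delta>1/(7m))\le(2n)^{-2}$. Sum over the $2m\le2n$ choices of group and $\psi$. ∎

### A.4 Proof of Theorem 1

The next lemma uses inscribed cylinders, a device familiar from lattice coverings [18].

**Lemma 10.** *Suppose that $Q$ balls of radius $\rho>0$ in some seminorm cover $[-1,1]^k$. Then a scalar code with uniform grids in $[-2,2]$ has error at most $\rho$ and uses at most $\log_2Q+4.1k$ bits.*

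*Proof.* We first show that every convex body $E\subseteq[-1,1]^k$ admits steps $s_i\in(0,2]$ with
$$E+\prod_is_i\mathbb Z=\mathbb R^k,\qquad\prod_is_i\ge e^{-k}\operatorname{vol}E.$$
This is clear for $k=1$. For $k>1$, let $E(s)\subseteq\mathbb R^{k-1}$ be the convex set above which $E$ has a chord of length at least $s$ in the last direction. By Brunn–Minkowski, $F(s)=\operatorname{vol}E(s)$ is log-concave.

Let $s_k$ maximize $sF(s)$. Then $-1/s_k$ is a supergradient of $\ln F$ at $s_k$, so
$$\operatorname{vol}E=\int_0^\infty F\le F(s_k)\int_0^\infty e^{1-s/s_k}\,ds=e\,s_kF(s_k).$$
Round the first $k-1$ coordinates by induction, using $E(s_k)$. The chord above the resulting error is long enough to round the last coordinate. This proves the claim.

Now let $E$ be the intersection of the cube with the centered ball of radius $\rho$. By symmetry and Brunn–Minkowski, no translate of the ball meets the cube in a larger volume. Hence $\operatorname{vol}E\ge2^k/Q$. Only grid values in $[-2,2]$ are needed, and coordinate $i$ has at most $4/s_i+1\le6/s_i$ of them. The number of bits is at most $\log_2Q+k(1+\log_23e)$. ∎

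*Proof of Theorem 1.* Lemma 10 gives the bound $H(\epsilon)+4.1N$ directly. Set
$$(t,\kappa)=(0,r)\ \text{ for (a)},\qquad(t,\kappa)=(\epsilon r/B,\,2B)\ \text{ for (b)}.$$
If $\kappa>c_0N$, we are already done. We may also assume that the seminorm is nonzero.

Work in the quotient by its kernel. Let $a_v$ be the image of $e_v$, let $Z$ be the image of the cube, and let $U$ be the unit ball. Put $D=Z+tU$. The uniform density on $D$ is $\eta_v$-smooth for $a_v$, where
$$\eta_v=\frac{2\|a_v\|_2\operatorname{vol}(\text{projection of }D\text{ along }a_v)}{\operatorname{vol}D}.$$
By linearity of mixed volumes, $\sum_v\eta_v=\Phi'(1)$ for $\Phi(\lambda)=\ln\operatorname{vol}(\lambda Z+tU)$. For $t=0$ this is the rank. For $t>0$, concavity of $\Phi$ and the covering of $Z$ by $2^{H(\epsilon)}$ translates of $\epsilon U$ give
$$\Phi'(1)\le\Phi(1)-\Phi(0)\le H(\epsilon)\ln2+r\ln(1+\epsilon/t)\le2B.$$
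In both cases $\sum_v\eta_v\le\kappa$.

Put $\eta=\kappa/N$, and cut each nonzero $a_v$ into $\lceil\eta_v/\eta\rceil$ equal pieces. There are at most $2N$ pieces, and they generate $Z$. Apply Lemma 8 with $c_0/(2\eta)<m\le c_0/\eta$. Its smallest group has at most $4\kappa/c_0$ pieces.

Let $Z'$ be $7m/6$ times the zonotope of this group. Lemma 8 gives
$$Z\subseteq Z'+\tfrac t6U,\qquad Z'\subseteq\tfrac43Z+\tfrac t6U.$$
After merging pieces of the same entry, $Z'$ is generated by at most $4\kappa/c_0$ vectors $\alpha_va_v$, with $0<\alpha_v\le7m/6\le N/\kappa$. We represent $x$ in $Z'$ up to error $t/6$, and encode the coefficients by Lemma 10. Entry $v$ decodes as $\alpha_v$ times its grid value, and all other entries decode as zero.

We need a covering number for $Z'$. In (a), $4^r$ translates of $Z$ cover $\frac43Z$, so $4^r2^{H(\epsilon)}$ balls of radius $\epsilon$ cover $Z'$. Since $Z'$ spans the quotient, their centers lift to coefficient vectors. This proves (a).

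In (b), $2^{H(\epsilon)}$ balls of radius $\frac43\epsilon+\frac t6$ cover $Z'$. If $t<16\epsilon$, then $r<16B$ and (a) already suffices. Otherwise move the centers into $Z'$, which doubles the radius. The total error is at most $\frac83\epsilon+\frac t2\le2t$, and the number of bits is at most $CB$. ∎

*The factor in (b) is necessary.* Take $\|x\|=\max\{\|x\|_\infty,|\sum_ix_i|\}$. Storing the approximate mean shows that $H(2)\le\lceil\log_2N\rceil$. A scalar code with $B'$ bits has at most $B'$ nonconstant entries. If its error is $\rho$, the decodings of $\mathbf 1$ and $-\mathbf 1$ differ by at least $2N-2\rho$ in their sums, and by at most $2+2\rho$ in each entry. Hence $\rho\ge(N-B')/(B'+1)$.

### A.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take a balanced partition from Theorem 4. Initially $\|y\|_Z\le1=3u_1$. By (2), step $i$ reduces the bound $3u_i$ to $2u_i=3u_{i+1}$. The final bound is $(2/3)^m$, and the largest scale is $7m/12$.

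For the converse, the squared $r\times r$ minors of $(a_v)$ sum to one by Cauchy–Binet. The volume of $Z$ is $2^r$ times the sum of their absolute values, so it is at least $2^r$. An $n$-bit code with error $\epsilon$ covers $Z$ by $2^n$ balls of rms radius $\epsilon\sqrt{n/r}$ in $\mathbb R^r$. Apply (5). ∎

*Proof of Theorem 3.* Take $C=224/c_0$. If $CK\omega\ge1$, the zero vector suffices. Otherwise let $m$ be the largest power of two at most $c_0/(7\omega)$. Then $m\ge16K$ and $g\ge m/(2K)\ge8$.

Suppose that stage $j$ starts with $\|y\|_Z\le R_j=gu_j/2$. By (1), its offset has norm at most $s_jg/(7m)=gu_j/4$. By (2), the $g$ rounding steps leave norm at most $2u_j=R_{j+1}$. The final error is at most $(8K/m)^J\le(CK\omega)^J$. The codewords have entries of size at most $14K+7$.

For the converse, put $q=1/\omega$ and take $k$ blocks of $q$ nodes. Call two nodes of each block its *ports*. Let $\Sigma$ average the other nodes within each block and fix the ports. We prove the lower bound for every linear map $A$ that commutes with $\Sigma$ and satisfies
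$$|AX|_{\rm rms}\ge\tfrac12|X|_{\rm rms}\qquad\text{for all }X\text{ constant on blocks.}\tag{9}$$
The projection onto block-constant vectors is such a map, and its diagonal entries equal $\omega$.

The *type* of an encoded block consists of its two port indices and the histogram of its other indices. The number of types is
$$Q=K^2\binom{q+K-3}{K-1}\le(44q/K)^{K-1}.$$
Once all types are fixed, $A\Sigma\hat X$ is linear in the codebook. It therefore lies in a subspace of dimension at most $Kw$.

Suppose that error $\epsilon$ is always attained. For block-constant $X$ we have $|AX-A\Sigma\hat X|_{\rm rms}\le\epsilon$. Project each subspace onto the image under $A$ of the block-constant matrices, and invert $A$ there using (9). Every point of $[-1,1]^{kw}$ is then within rms distance $2\epsilon$ of one of $Q^k$ subspaces of dimension at most $Kw$.

The unit rms ball of each subspace has a $2\epsilon$-net of size at most $(1+1/\epsilon)^{Kw}$. By (5),
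$$8.4\,\epsilon\ge Q^{-1/w}(1+1/\epsilon)^{-K/k}.$$
For large $k$, this fails at $\epsilon=Q^{-1/w}/10$. ∎

### A.6 Graph Structure and Depth: Proof of Theorem 5

For $0<\lambda<1$, let $\Pi_\lambda$ be the spectral projection of $P$ onto eigenvalues of modulus at least $1-\lambda$. It is orthogonal for $\|\cdot\|_G$, and
$$\|P^L(x-\hat x)\|_G\le\|\Pi_\lambda(x-\hat x)\|_G+e^{-\lambda L}\|x-\hat x\|_\infty.\tag{10}$$
In the upper bounds we may assume that $L$ is large.

**General graphs.** On a connected unweighted graph with $n$ nodes, the $k$-th largest eigenvalue of the random walk is at most $1-c(k/n)^3$ for $k\ge2$ [19]. Apply this to the bipartite double cover of the graph with its self-loops. The cover is connected, and its eigenvalues are those of $P$ and $-P$. So $\Pi_\lambda$ has rank at most $C(1+n\lambda^{1/3})$.

Take $t=c_1L^{1/4}$ with $c_1\le1$, and $\lambda=t/L$. The rank is at most $r=\lceil CnL^{-1/4}\rceil$. The cube lies in the unit ball of $\|\cdot\|_G$, so $H(e^{-t})\le Cr(t+1)$ for the seminorm $\|\Pi_\lambda\cdot\|_G$. For small $c_1$, Theorem 1(a) uses at most $n$ bits. By (10), its error is at most $(2+2n/r)e^{-t}$. This proves (a).

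**Regular graphs.** Following the method of [19], we show that
$$(\Pi_\lambda)_{vv}\le8/n+20\sqrt\lambda.\tag{11}$$
Treat positive and negative eigenvalues separately. It suffices to show $f(v)^2\le\max\{4/n,10\sqrt\lambda\}$ for a Euclidean unit vector $f$ in either span.

Let $q$ be the degree plus one, and put $g=|f|$, $a=g(v)$ and $W=\{u:g(u)\ge a/2\}$. Then
$$\frac1q\sum_{\text{edges }uu'}(g(u)-g(u'))^2=1-\langle g,Pg\rangle\le1-|\langle f,Pf\rangle|\le\lambda.$$
If $W$ contains every node, then $a^2\le4/n$. If at least $q/2$ neighbors of $v$ lie outside $W$, then $a^2\le8\lambda$.

Otherwise take a shortest path from $v$ to the complement of $W$, of length $\ell$. Cauchy–Schwarz gives $a^2\le4\lambda q\ell$. The closed neighborhoods at positions $0,3,6,\ldots\le\ell-2$ on the path are disjoint and lie in $W$. Together with $|W|\ge q/2$, this gives $|W|\ge q\ell/6$, so $a^2\le24/(q\ell)$. Multiplying yields $a^4\le96\lambda$, which proves (11).

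For (b), take $\lambda=L^{-2/3}$. Theorem 2 applies with $m\asymp L^{1/3}$, and (10) is at most $(2/3)^m+(1+m)e^{-L^{1/3}}$.

For (c), take $\lambda=K\ln L/L$. By Theorem 3, (10) is at most $(CK\sqrt\lambda)^J+CKL^{-K}$.

**Lower bounds.** Jensen's inequality for the spectral measure of $P$ shows, for $0\le\gamma\le1$, that
$$\langle x,(I-P)x\rangle_G\le\gamma\|x\|_G^2\quad\Longrightarrow\quad\|P^Lx\|_G\ge(1-\gamma)^L\|x\|_G.\tag{12}$$

For (a), arrange $k\ge3$ cliques of size $q\ge3$ in a ring, and join consecutive cliques by paths with $q$ edges. Then $n\le2qk$. For $z\in\mathbb R^k$, let $x_z$ equal $z_i$ on clique $i$ and be linear along the paths. The total degree is at most $2kq^2$, so $\|x_z\|_G\ge|z|_{\rm rms}/\sqrt2$. Also, (12) applies with $\gamma=4/q^3$.

An $n$-bit code with error $\epsilon$ thus covers $[-1,1]^k$ by $4^{qk}$ sets of rms diameter at most $2\sqrt2\,\epsilon(1-4/q^3)^{-L}$. By (5), $\epsilon\ge\frac16(1-4/q^3)^L4^{-q}$. Take $q=\lceil L^{1/4}\rceil+2$.

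For (b), use a cycle. The eigenvalue at frequency $\theta$ is at least $1-\theta^2/3$. At least $nL^{-1/3}/(2\pi)$ frequencies have $|\theta|\le L^{-1/3}$, and $P^L$ multiplies each of them by at least $e^{-L^{1/3}}$. Apply the converse in Theorem 2 to their span.

For (c), take $k$ cliques of size $q=\max\{K,\lceil\sqrt{8L}\rceil\}$. Delete the edge between the two ports of each clique, and join consecutive cliques in a ring through their ports. This graph is connected and regular, and $P$ commutes with $\Sigma$. Block-constant vectors satisfy (12) with $\gamma=4/q^2$, so $A=P^L$ satisfies (9). For large $k$, the converse argument of Theorem 3 gives error at least
$$\tfrac1{10}\big(K/(44q)\big)^{(K-1)/w}=\Omega_K\big(L^{-(K-1)/(2w)}\big).\qquad∎$$
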